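# Random Splitting Is Not Enough: Distributed Determinant Maximization under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinant maximization, the MAP inference problem for determinantal point processes, asks for $k$ vectors that span the largest volume. Under a partition constraint, a centralized algorithm achieves ratio $e^{O(k)}$, whereas composable coresets lose $k^{\Theta(k)}$. For submodular objectives, gaps of this kind are removed by splitting the data among the machines at random. We show that this remedy fails for constrained determinants. On randomly split data, every one-round protocol with polynomial-size messages loses a factor $\exp(\Omega(k\sqrt{\log k}))$, and ratio $e^{O(k)}$ requires messages of size $\exp(k^{\Omega(1)})$. For binary matroid constraints, polynomial-size messages give no finite ratio at all. In contrast, every regular matroid admits polynomial-size composable coresets. Our main tool is an approximate, real-valued analogue of Ruzsa–Szemerédi graphs with superpolynomially many induced matchings.

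## 1 Introduction

A good summary of a dataset should be diverse, and a standard measure of diversity is the volume spanned by the feature vectors of the selected items. Summaries must often obey constraints as well. For example, a news service may want a digest with one article from each of $k$ outlets, chosen so that the articles overlap as little as possible. If the archive is spread over many machines, we would like each machine to send one short message from which a coordinator can assemble the digest.

On a single machine this problem has a polynomial-time $e^{O(k)}$-approximation (Sun and Vondrák, 2026; see also Bansal and Xu, 2026). The distributed algorithm of Mahabadi and Vuong (2022) has ratio $k^{O(k)}$. Indyk et al. (2020) showed that polynomial-size coresets cannot avoid such a loss when an adversary decides where the items are stored.

However, a system can usually assign items to machines at random. For monotone submodular functions, this step turns a polynomial loss into a constant one, even under a matroid constraint (Barbosa et al., 2015). The argument of Indyk et al. does not apply to a random split, because it gives each machine a differently rotated point set. This leaves two questions which, to our knowledge, were unresolved:

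1. Does a random split recover the centralized ratio $e^{O(k)}$ under a partition constraint?
2. Do small coresets exist under an arbitrary matroid constraint, with or without a random split?

**Our Contributions.** We answer both questions in the negative. Our lower bounds allow arbitrary messages, shared randomness and unlimited computation. We complement them with upper bounds, including polynomial-size coresets for regular matroids, a class that contains all spanning tree constraints. Table 1 lists the results.

**Table 1.** Selecting $k$ vectors in $\mathbb R^k$. Our lower bounds are shown for $k^{\Theta(1)}$ machines.

| Source | Constraint | Data split | Message size | Ratio |
|---|---|---|---|---|
| Nikolov (2015) | none | centralized | – | $\le e^{k+o(k)}$ |
| Sun and Vondrák (2026) | partition | centralized | – | $\le e^{O(k)}$ |
| Indyk et al. (2020) | none | worst case | $\mathrm{poly}(k)$ | $k^{(1\pm o(1))k}$ |
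| Mahabadi and Vuong (2022) | partition | worst case | $\mathrm{poly}(k)$ | $\le k^{O(k)}$ |
| Theorem 1 | partition | random | $\mathrm{poly}(k)$ | $\ge e^{\Omega(k\sqrt{\log k})}$ |
| Theorem 1 | partition | random | $\exp(k^{o(1)})$ | $\ge e^{\omega(k)}$ |
| Theorem 2 | binary | random | $k^{o(\log k/\log\log k)}$ | unbounded |
| Theorem 3 | regular | worst case | $k^2$ items | $\le k^{O(k)}$ |

## 2 Related Work

Nikolov (2015) gave an $e^{k+o(k)}$-approximation for unconstrained determinant maximization. Nikolov and Singh (2016) estimated the optimal value under partition constraints within $e^{O(k)}$. The recent algorithms cited above also find a solution.

Composable coresets for determinants were constructed by Indyk et al. (2020), Mahabadi et al. (2019) and Gollapudi et al. (2023). The closest work to ours is that of Mahabadi and Vuong (2022), who treat partition and laminar matroids. All of these papers consider worst-case splits.

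Random splits were analyzed for submodular functions by Mirrokni and Zadimoghaddam (2015) and Barbosa et al. (2015), and for matchings by Assadi and Khanna (2017). For determinants, Mahabadi et al. (2020) showed that there is a constant $C>1$ for which ratio $C^k$ requires linear space in a random-order stream. That bound leaves room for ratio $e^{O(k)}$.

Our proofs borrow several ideas. Indyk et al. (2020) hide useful vectors among decoys and use very long vectors to cancel the decoys. Graphs with many large induced matchings (Ruzsa and Szemerédi, 1978) were built from level sets of linear functions by Fischer et al. (2002), and were used for communication lower bounds by Goel et al. (2012). Theorem 2 uses the set system of Frankl and Wilson (1981), viewed in two characteristics in the manner of Alon (1998).

## 3 Problem Definition

A matroid of rank $k$ on a set of **types** is known to everyone. An **item** is a pair consisting of a type and a vector in $\mathbb R^d$, where $d\ge k$. A set $S$ of $k$ items is **feasible** if their types are distinct and form a basis. If its vectors are $v_1,\dots,v_k$, its value is
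$$f(S)=\det\big(\langle v_i,v_j\rangle\big)_{i,j\le k}.$$
We write $\mathrm{OPT}$ for the largest value of a feasible subset of the input. Our lower bounds use $d=k$, where $f(S)=\det(v_1,\dots,v_k)^2$. We often use Hadamard's inequality, $f(S)\le\prod_i\|v_i\|^2$.

We consider three kinds of constraints.

- In a **partition** constraint there are $k$ types, called colors, and we select one item of each color.
- In a **binary** constraint the types are the vectors of $\mathbb F_2^k$, with linear independence over $\mathbb F_2$.
- In a **regular** constraint the types are the columns of a given totally unimodular matrix with $k$ rows and rank $k$. The identity matrix gives the partition constraint.

**Problem Statement.** Each input item is assigned independently to one of $M$ machines, chosen uniformly at random. In a **one-round protocol**, each machine sends $s$ bits, computed from its own items and from shared or private coins. The coordinator then outputs $k$ items. The output has value zero unless it is a feasible subset of the input. The protocol has **ratio** $\rho$ if, on every input, its value is at least $\mathrm{OPT}/\rho$ with probability at least $1/2$.

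In a **randomized composable coreset**, each message is a subset of the machine's items, and the coordinator optimizes over their union. A **composable coreset** must achieve its ratio for every split. The size of a coreset is the number of items sent by a machine.

Throughout, $\kappa=\min\{k,M\}$. We make no attempt to optimize constants.

## 4 Partition Constraints

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For all $k,M\ge2$ and $\beta\ge2$, there is a distribution over inputs with a partition constraint, at most $k(\kappa^{2\beta}+1)$ items and $\mathrm{OPT}>0$, such that every one-round protocol with $Ms\le\kappa^\beta$ has value at most*
$$\exp\Big(Ck-ck\sqrt{\ln\kappa/\ln\beta}\Big)\cdot\mathrm{OPT}$$
*with probability at least $1-4/\sqrt\kappa$.*

The input will contain many candidate solutions and a few very long vectors, called anchors. The anchors use up most of the colors and coordinates. Only one candidate is useful on the colors and coordinates that remain, and a machine without an anchor cannot tell which.

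If the candidates consisted of coordinate vectors, they would be induced matchings between colors and coordinates. Such a graph has at most $k^2$ edges, so a polynomial-size message could list all of them. We therefore use dense vectors, and ask only that the wrong candidates be short on the remaining coordinates.

Section 4.1 shows that the right candidate cannot be recovered. Section 4.2 constructs the candidates, and Section 4.3 proves the theorem.

### 4.1 Hiding an Item

A **planted input** with parameters $(N,a)$ consists of some fixed items and some blocks. Each block has a **secret** $t^*$, uniform in $[N]$, and contains two kinds of items:

- It has $a$ **anchors**, which are items determined by $t^*$.
- It has one or more **rows**. A row is a fixed list of $N$ items with nonzero vectors, in which each vector is multiplied by its own random **tag**. A tag is uniform in a fixed set of $2kN$ numbers from $[1/2,1]$.

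All secrets and tags are independent. The $t^*$-th item of a row is its **planted** item. The tags prevent the coordinator from deducing this item from the anchors alone.

**Lemma 1.** *For every one-round protocol and every row, the output contains the planted item of that row with probability at most*
$$\frac aM+\frac{Ms+1}{N}.$$

*Proof.* Number the anchors, and assign items to machines by their positions, so that the split is independent of all secrets and tags. Call a machine *informed* if it holds an anchor of the block containing the row. Let $U$ be the set of indices $t$ such that the $t$-th item of the row lies on an uninformed machine. There are at most $a$ informed machines, so $\Pr[t^*\notin U]\le a/M$.

Now fix the coins, the split, the other secrets, and all tags except the tags $(\theta_t)_{t\in U}$ of this row. The messages of the informed machines depend only on $t^*$. The concatenation $\Pi$ of the other messages depends only on $(\theta_t)_{t\in U}$ and takes at most $2^{Ms}$ values. Hence the output is a set $O(t^*,\Pi)$ of $k$ items.

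For a fixed string $\pi$, let $Z_\pi$ count the indices $t\in U$ for which $O(t,\pi)$ contains the $t$-th item of the row. This is a sum of independent indicators, each with mean at most $k/(2kN)$. Thus $\mathbb E\,2^{Z_\pi}\le(1+\frac1{2N})^N\le2$. By Jensen's inequality,
$$2^{\mathbb E Z_\Pi}\le\mathbb E\,2^{Z_\Pi}\le\sum_\pi\mathbb E\,2^{Z_\pi}\le2^{Ms+1}.$$
The secret is independent of the tags. Therefore the probability that $t^*\in U$ and the planted item is output equals $\mathbb EZ_\Pi/N\le(Ms+1)/N$. ∎

### 4.2 Approximate Induced Matchings

For a matrix $G$, let $G[P,J]$ denote the submatrix with rows $P$ and columns $J$.

**Lemma 2.** *There is an absolute constant $r_0$ such that the following holds. Let $r\ge r_0$ be an integer and let $m\ge2$ be even. Put*
$$L=r^2,\qquad q=m^L,\qquad j=\lceil q/2304\rceil,\qquad\eta=e^{-3r/400}.$$
*For every $N\le e^{mL/128}$ there are $q\times q$ matrices $G_1,\dots,G_N$ with unit columns, and sets $J_t,P_t\subseteq[q]$ of size $j$, such that:*

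*(a) $\det(G_t[P_t,J_t])^2\ge96^{-q}$ for every $t$;*

*(b) $\sum_{y\in P_t}G_{t'}(y,x)^2\le\eta$ for all $t'\ne t$ and all $x\in J_t$.*

*Proof.* We identify $[q]$ with $[m]^L$ and proceed in four steps.

**Keys.** A *key* is a tuple $A=(A_1,\dots,A_L)$ of subsets of $[m]$, each of size $m/2$. Two keys $A,A'$ are *far apart* if
$$\sum_{i=1}^L|A_i\cap A_i'|\le\frac58\cdot\frac{mL}2.$$
For two independent uniform keys, the left side is a sum of independent hypergeometric variables. It involves $mL/2$ draws in total and has mean $mL/4$. Hoeffding's inequality remains valid for sampling without replacement (Hoeffding, 1963). So the keys fail to be far apart with probability at most
$$\exp\Big(-2\cdot\frac{mL}{2}\cdot\frac1{64}\Big)=e^{-mL/64}.$$
A union bound over fewer than $N^2/2$ pairs gives $N$ keys that are pairwise far apart. Each key will give one matrix.

**Matrices.** Given a key $A$ and a word $x\in[m]^L$, draw a word $y$ as follows. Independently for each $i$, keep $y_i=x_i$ with probability $1-1/r$, and otherwise draw $y_i$ uniformly from $A_i$. The probability of obtaining $y$ is
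$$Q_A(x,y)=\prod_{i=1}^L\Big[\Big(1-\frac1r\Big)\mathbf 1\{y_i=x_i\}+\frac{2}{rm}\mathbf 1\{y_i\in A_i\}\Big].$$
Define $G_A(y,x)=\pm\sqrt{Q_A(x,y)}$, with signs to be chosen in the last step. The columns are unit vectors for every choice of signs.

**Levels.** Let $\phi_A(x)=|\{i:x_i\in A_i\}|$, and define
$$J_A^0=\Big\{x:\frac L2-\frac r8\le\phi_A(x)\le\frac L2\Big\},\qquad P_A^0=\Big\{y:\phi_A(y)\ge\frac L2+\frac r4\Big\}.$$
For uniform $x$, the level $\phi_A(x)$ is binomial with mean $L/2$ and standard deviation $r/2$. As $r$ grows, $|J^0_A|/q$ tends to the standard Gaussian measure of $[-1/4,0]$, which exceeds $0.098$. Choose $r_0$ so that $|J_A^0|\ge q/11$ and $\eta\le1/12$ for all $r\ge r_0$.

Fix $x\in J_A^0$ and a key $A'$, and draw $y$ from $Q_{A'}(x,\cdot)$. The indicators $\mathbf 1\{y_i\in A_i\}$ are independent. Each differs from the constant $\mathbf 1\{x_i\in A_i\}$ with probability at most $1/r$. Hence $\phi_A(y)$ has variance at most $L/r=r$. By Bernstein's inequality, a deviation of at least $r/8$ from the mean in a given direction has probability at most
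$$\exp\Big(-\frac{(r/8)^2}{2(r+r/24)}\Big)=\eta.$$
The mean is
$$\mathbb E\,\phi_A(y)=\Big(1-\frac1r\Big)\phi_A(x)+\frac{2}{rm}\sum_{i=1}^L|A_i\cap A'_i|.$$
It is at least $L/2+3r/8$ when $A'=A$, and at most $L/2+r/8$ when the keys are far apart. Consequently, for every $x\in J^0_A$,
$$\sum_{y\in P_A^0}Q_A(x,y)\ge1-\eta,\tag{1}$$
$$\sum_{y\in P_A^0}Q_{A'}(x,y)\le\eta\quad\text{if $A$ and $A'$ are far apart}.\tag{2}$$
Inequality (2) gives (b), provided that we choose $J_t$ inside $J^0_A$ and $P_t$ inside $P^0_A$, where $A$ is the $t$-th key.

**A large minor.** Choose the signs independently and uniformly, and let $B=G_A[P_A^0,J_A^0]$. By (1),
$$\operatorname{tr}(B^\top B)\ge(1-\eta)\frac q{11}\ge\frac q{12}.\tag{3}$$
We next show that this mass is spread over many directions. For every $y$,
$$\sum_{x\in[m]^L}Q_A(x,y)=\prod_{i=1}^L\Big(1-\frac1r+\frac2r\mathbf 1\{y_i\in A_i\}\Big).$$
For uniform $y$, the factors are independent and equal $1\pm1/r$ with equal probabilities. The square of the product therefore has mean $(1+r^{-2})^L\le e$. It follows that
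$$\mathbb E\,\|B^\top B\|_F^2\overset{(i)}{\le}q+\sum_{x\ne x'}\sum_yQ_A(x,y)Q_A(x',y)\le q+\sum_y\Big(\sum_xQ_A(x,y)\Big)^2\le4q.\tag{4}$$
Inequality $(i)$ holds because the diagonal entries of $B^\top B$ are at most one, and the cross terms in the square of an off-diagonal entry have mean zero. Fix signs for which $\|B^\top B\|_F^2\le4q$.

The matrix $B^\top B$ has at most $q$ eigenvalues. Those below $1/24$ sum to at most $q/24$, so by (3) the others sum to at least $q/24$. If there are $j'$ of the latter, Cauchy–Schwarz gives $q/24\le\sqrt{4qj'}$. Hence $j'\ge j$, and the $j$-th elementary symmetric polynomial of the eigenvalues is at least $24^{-j}$.

By the Cauchy–Binet formula, this polynomial equals
$$\sum_{J\subseteq J^0_A,\ P\subseteq P^0_A,\ |J|=|P|=j}\det(G_A[P,J])^2.$$
The sum has at most $4^q$ terms, so one term is at least $24^{-j}4^{-q}\ge96^{-q}$. Taking its sets as $J_t$ and $P_t$ proves (a). ∎

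The choice $L=r^2$ balances two requirements. Resampling about $r$ positions separates the right key from a wrong one with error $e^{-\Omega(r)}$. The resulting shift in level is comparable to the standard deviation of $\phi_A$, so the columns do not crowd into a small set of coordinates. This balance is the source of the square root in Theorem 1.

### 4.3 Proof of Theorem 1

**Parameters.** Let $m$ be the smallest even integer that is at least $(2048\beta)^2$, so that $\ln m=O(\ln\beta)$. Set
$$r=\Big\lfloor\sqrt{\frac{\ln\kappa}{2\ln m}}\Big\rfloor,\qquad N=\lfloor\kappa^{2\beta}\rfloor.$$
If $r<r_0$, then $\ln\kappa/\ln\beta$ is bounded by an absolute constant, and the theorem is trivial for large enough $C$. So assume $r\ge r_0$, and define $L,q,j,\eta$ as in Lemma 2. Then $q\le\sqrt\kappa$ and $L\ge\ln\kappa/(8\ln m)$. Since $m/\ln m\ge\sqrt m\ge2048\beta$, we have $mL/128\ge2\beta\ln\kappa$. Thus Lemma 2 applies to this $N$.

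**The input.** Divide the colors and the coordinates into $b=\lfloor k/q\rfloor$ blocks with $q$ of each. Each leftover color receives one fixed item, whose vector is the unit vector of its own leftover coordinate. Let $H=\eta^{-k/2}$. A block with secret $t^*$ contains the following items, all supported on its own coordinates.

- For each color $x\in[q]$ there is a row. Its $t$-th item has color $x$, and its vector is column $x$ of $G_t$ times a tag.
- For each color $x\notin J_{t^*}$ there is an anchor with color $x$ and vector $He_{\sigma(x)}$. Here $\sigma$ is the order-preserving bijection from $[q]\setminus J_{t^*}$ to $[q]\setminus P_{t^*}$.

This is a planted input with $a=q-j$, and it has at most $k(N+1)$ items. Call the colors in $J_{t^*}$ and the coordinates in $P_{t^*}$ *open*. The total number of open colors is $bj\ge k/4608$.

**The optimum.** Select all anchors, all fixed items, and the planted item of every open color. Expand the determinant along the anchors. Since the tags are at least $1/2$, Lemma 2(a) gives
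$$\mathrm{OPT}\ge H^{2ab}\big(4^{-j}96^{-q}\big)^b\ge H^{2ab}\,384^{-k}.\tag{5}$$

**The output.** Let $S$ be a feasible subset of the input, and let $Z$ be the number of open colors whose planted item is in $S$. We claim that
$$f(S)\le H^{2ab}\,\eta^{\,bj-Z}.\tag{6}$$
Every vector other than an anchor has norm at most one. If $S$ omits an anchor, Hadamard's inequality gives $f(S)\le H^{2ab-2}=H^{2ab}\eta^k$, which implies (6).

Suppose instead that $S$ contains all anchors. Its other items within the blocks then have open colors. After expanding along the anchors and the fixed items, we are left with these $bj$ vectors restricted to the open coordinates. By Lemma 2(b), each one that is not planted has squared norm at most $\eta$ on those coordinates. Hadamard's inequality again gives (6).

Now let $Z$ refer to the output of the protocol. By Lemma 1,
$$\mathbb EZ\le bj\Big(\frac qM+\frac{Ms+1}N\Big)\le bj\Big(\frac1{\sqrt\kappa}+\frac4{\kappa^{\beta}}\Big)\le\frac{2bj}{\sqrt\kappa}.$$
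By Markov's inequality, $Z\le bj/2$ with probability at least $1-4/\sqrt\kappa$. On this event, (5) and (6) show that the value of the output is at most
$$384^k\,\eta^{k/9216}\cdot\mathrm{OPT}=384^k\,e^{-\Omega(rk)}\cdot\mathrm{OPT}.$$
Since $r=\Omega(\sqrt{\ln\kappa/\ln\beta})$, this proves Theorem 1. ∎

**Corollary 1.** *Under a partition constraint, the following statements hold as $k\to\infty$. They apply both to one-round protocols, with size measured in bits, and to randomized composable coresets, with size measured in items.*

1. *If $M=k^{\Theta(1)}$, polynomial size forces ratio $\exp(\Omega(k\sqrt{\log k}))$.*
2. *If $M=k^{\Theta(1)}$ and $\lambda\ge1$ is fixed, ratio $e^{\lambda k}$ requires size $\exp(k^{\Omega(1/\lambda^2)})$.*
3. *If $(\log k)^{\omega(1)}\le M\le\mathrm{poly}(k)$, polynomial size forces ratio $e^{\omega(k)}$.*

*Proof.* Let $s'$ be the size, and take $\beta=2\ln(Ms'k)/\ln\kappa$. Every item of the hard distribution belongs to a fixed list with at most $(2kN)^2$ entries. A coreset can therefore be encoded in $s=O(s'\beta\log k)$ bits. For a protocol, put $s=s'$. In both cases $Ms\le\kappa^\beta$ for large $\kappa$, because $\kappa^{\beta/2}=Ms'k$ and $\beta=o(\kappa^{\beta/2})$. So Theorem 1 applies.

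In the first statement $\beta=O(1)$. In the third, $\beta=O(\log k)$, so $\ln\kappa/\ln\beta\to\infty$. In the second, the theorem forces $c\sqrt{\ln\kappa/\ln\beta}\le\lambda+C$. This gives $\ln(Ms'k)\ge\beta\ge\kappa^{c^2/(\lambda+C)^2}$. ∎

## 5 General Matroids

Under a partition constraint, small coresets still guarantee a finite ratio. We now show that this fails for binary matroids, and then give constructions that limit how far our lower bounds can be extended.

### 5.1 Binary Matroids

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $\kappa$ and every $\rho\ge1$. There is a distribution over inputs with a binary constraint on which every one-round protocol with $Ms\le\kappa^{c\ln\kappa/\ln\ln\kappa}$ has value less than $\mathrm{OPT}/\rho$ with probability at least $1-2/\sqrt\kappa$.*

*Proof.* Let $p$ be the largest power of two with $p^{3p}\le\sqrt\kappa$, so that $p=\Theta(\ln\kappa/\ln\ln\kappa)$. We index the candidates by the subsets $T\subseteq[p^3]$ of size $p^2-1$. Their number is
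$$N=\binom{p^3}{p^2-1}\ge p^{p^2-1}=\kappa^{\Omega(\ln\kappa/\ln\ln\kappa)}.$$
We index the coordinates by the subsets $I\subseteq[p^3]$ of size at most $p-1$. Their number $D$ is at most $p^{3p}\le\sqrt\kappa$.

**Lemma 3.** *There are vectors $w_T\in\mathbb F_2^D$ and $v_T,u_T\in\mathbb R^D$, with $\|v_T\|^2\le D$, such that $\langle w_{T'},w_T\rangle$ and $\langle v_{T'},u_T\rangle$ are both nonzero if and only if $T'=T$.*

*Proof.* Write the polynomial $h(z)=\prod_{i=1}^{p-1}(z-ip+1)$ as $\sum_{i=0}^{p-1}\alpha_i\binom zi$. Define
$$w_T(I)=\mathbf 1\{I\subseteq T,\ |I|=p-1\},\qquad v_T(I)=\mathbf 1\{I\subseteq T\},\qquad u_T(I)=\alpha_{|I|}\,v_T(I).$$
With $z=|T\cap T'|$, we have $\langle w_{T'},w_T\rangle=\binom z{p-1}\bmod2$ and $\langle v_{T'},u_T\rangle=h(z)$. By Lucas's theorem, the first quantity is nonzero exactly when $z\in\{p-1,2p-1,\dots,p^2-1\}$. The polynomial $h$ vanishes at each of these values except $p^2-1$, which corresponds to $T'=T$. ∎

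We build a planted input with one block and one row. The item indexed by $T$ has type $w_T$ and vector $v_T$ times a tag. For the secret $T^*$ there are $D-1$ anchors. Their types form a basis of $\{w\in\mathbb F_2^D:\langle w,w_{T^*}\rangle=0\}$. Their vectors form an orthonormal basis of $u_{T^*}^\perp$, multiplied by a number $H\ge1$. Finally, we embed everything in dimension $k$ and add the fixed items $(e_i,e_i)$ for $D<i\le k$. Every feasible set contains these fixed items.

By Lemma 3, the anchors, the fixed items and the planted item form a feasible set. Its value is at least $\gamma H^{2(D-1)}$, for some $\gamma>0$ that does not depend on $H$, the secret or the tags.

Now consider a feasible set without the planted item. Suppose first that it contains all anchors. Its one remaining item is indexed by some $T\ne T^*$, and feasibility requires $\langle w_T,w_{T^*}\rangle\ne0$. Lemma 3 then gives $v_T\in u_{T^*}^\perp$, so the value is zero. If the set omits an anchor, Hadamard's inequality bounds its value by $D^DH^{2(D-2)}$.

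Choose $H$ with $H^2>\rho D^D/\gamma$. Then value $\mathrm{OPT}/\rho$ can be reached only by outputting the planted item. By Lemma 1, this has probability at most $D/M+(Ms+1)/N$, which is at most $2/\sqrt\kappa$ when $c$ is small enough. ∎

Take $M=k$, and note that each item of this distribution can be encoded in $O(\log(kN))=\mathrm{polylog}(k)$ bits. It follows that, for binary matroids, a composable coreset with any finite ratio has size $k^{\Omega(\log k/\log\log k)}$. The same is true of randomized composable coresets.

### 5.2 Upper Bounds

A *barycentric spanner* of a finite set in $\mathbb R^D$ is a subset of at most $D$ vectors that represents every member of the set with coefficients in $[-2,2]$. One always exists and can be found in polynomial time (Awerbuch and Kleinberg, 2004). The first construction below is a standard net argument. The other two adapt the multilinear and branching methods for representative families (Lovász, 1977; Huang and Ward, 2023).

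**Theorem 3.** *The following composable coresets exist.*

1. *For a partition constraint with $d=k$: size $k5^k$ and ratio $4^k$.*
2. *For a regular constraint: size $dk$ and ratio $(2dk)^{2k}$, computable in polynomial time.*
3. *For any matroid: size $kd^k$ and ratio $(2d)^{2k}$.*

*Proof.* We may assume $\mathrm{OPT}>0$. Start from an optimal solution and replace its items one at a time, each by an item sent by the machine that holds it. It suffices to bound the loss in one replacement. We use the identity $f(S)=\|v_1\wedge\dots\wedge v_k\|^2$.

*Part 1.* Let $V$ be the vectors of one color on one machine. Give their span the norm whose unit ball is the convex hull of $\pm V$. Send a maximal subset of $V$ whose pairwise distances exceed $1/2$. Comparing volumes shows that it has at most $5^k$ elements.

Every vector of $V$ is within distance $1/2$ of a sent vector. So for every linear functional $u$, the maximum of $|u|$ on the sent vectors is at least half its maximum on $V$. The determinant is linear in each column, so one replacement loses a factor of at most $4$ in value.

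*Part 2.* Represent an item with type $w$ and vector $v$ by the tensor $w\otimes v\in\mathbb R^{dk}$. Send the items of a barycentric spanner of these tensors. For $k$ items, let
$$\Phi=\det(w_1,\dots,w_k)\;v_1\wedge\dots\wedge v_k.$$
By total unimodularity, $\|\Phi\|^2$ equals the value of the items if they are feasible, and equals zero otherwise. Moreover, $\Phi$ is linear in each tensor $w_i\otimes v_i$. By the triangle inequality, some replacement reduces $\|\Phi\|$ by a factor of at most $2dk$. The new set is feasible because $\Phi$ remains nonzero.

*Part 3.* For an independent set $I$ of types, let $V_I$ be the items on the machine whose types lie outside the span of $I$. Let $C_I\subseteq V_I$ be a barycentric spanner of their vectors. Starting from $I=\varnothing$, send $C_I$. If $|I|<k-1$, recurse on $I\cup\{w\}$ for each type $w$ occurring in $C_I$. This sends at most $d+d^2+\dots+d^k\le kd^k$ items.

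To replace an item $e$, let $F$ be the span of the other $k-1$ types in the current solution. Descend the recursion, adding a type from $F$ whenever $C_I$ contains one. Since $F$ has rank $k-1$, we stop at some $I\subseteq F$ for which no item of $C_I$ has its type in $F$. Every item of $C_I$ is then a feasible replacement. Also $e\in V_I$, so one of these replacements reduces $\sqrt f$ by a factor of at most $2d$. ∎

Together with Corollary 1, Part 1 shows that for $d=k$ and $M=k^{\Theta(1)}$, the coreset size needed for ratio $e^{\lambda k}$ under a partition constraint is $\exp(k^{\Theta(1)})$, for every fixed $\lambda\ge\ln4$.

## 6 Conclusion

Splitting the data at random does not let one round of polynomial communication match the centralized guarantee for constrained determinant maximization. The loss is superexponential for partition constraints and unbounded for binary matroids, while regular matroids admit small coresets with a finite ratio.

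We have not determined the exact ratio for partition constraints, which lies between $\exp(\Omega(k\sqrt{\log k}))$ and $\exp(O(k\log k))$ at polynomial size. Our lower bounds concern a single round, and the number of rounds needed to reach $e^{O(k)}$ under these constraints is a natural next question.
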